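# A Multi-Step Bundle Method with Bounded Memory and Optimal Order of Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a bundle method for unconstrained minimization of a convex function that attains its minimum. The method stores $O(r)$ vectors and solves exactly, at each iteration, a concave problem in $O(r)$ variables. The objective must satisfy a global upper bound of smooth-plus-Lipschitz type. It may satisfy much better bounds along unknown subspaces of codimension at most $r$. For every family of such bounds, given a bound on the distance to a solution and a large enough dimension, the number of oracle calls is within an absolute factor of the best possible for deterministic methods with unlimited memory. For smooth objectives no distance bound is needed, and the $r$ stiffest directions enter the complexity only through a logarithm of their curvature. A nonsmooth example shows that, among methods working with linear combinations of stored vectors, memory of order $r$ is necessary.

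**Keywords:** bundle method, epigraph, multi-step methods, gully functions, bounded memory, convergence rate, lower bounds

## 1 Introduction

Bundle methods approximate the epigraph of the objective by cuts collected at earlier steps (e.g. [2, 3]). One purpose of this history is to follow a gully, where a few directions are much stiffer than the rest. Yarullin [1] proposed a multi-step method with $r$ stored points. He proved $f(x_k)-f^*\le c_0/k$ for a convex function with an $L$-Lipschitz gradient and a bounded level set. Fast gradient and accelerated bundle methods [4–10] reach $O(LR^2/k^2)$, where $R$ bounds the distance to a solution. These worst-case estimates are governed by the stiffest direction, and their order does not improve with the size of the bundle.

Estimates that discount the largest eigenvalues are known for quadratics [11, 12] and for functions with a Lipschitz Hessian [12]. Nested schemes treat a known small block of variables at a multiplicative cost [13]. Volumetric cutting planes can adapt their working dimension to low-dimensional gradient structure [14], and they give the optimal dependence on the ambient dimension [15].

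This paper determines what a bundle of $O(r)$ vectors can achieve. Suppose that the gradient is $L$-Lipschitz and that the curvature is at most $\Lambda$ along an unknown subspace of codimension $s$, where $1\le s\le r$. After a logarithmic initial phase the proposed method gives

$$f(x_k)-f^*\le C_1R^2\Big(\frac{\Lambda}{k^2}+Le^{-k/(C_1s)}\Big),$$

with an absolute constant $C_1$. The ratio $\Lambda/L$ can be arbitrarily small, and level sets need not be bounded.

This estimate is a special case of Theorem 1, which also covers Hölder-smooth and nonsmooth functions and any number of subspaces at once. Theorem 2 shows that, for a given $R$ and large enough dimension, unlimited memory gains a deterministic method only an absolute factor. Theorem 3 shows that a span method with $m\le r$ vectors loses a factor of order $r/m$ on a nonsmooth example. Two prices are paid. The absolute constants are large, and, unlike in [1], the auxiliary problem is not solved by a formula.

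Several ingredients are borrowed:

- aggregation of cuts [2] and contracted trial points [4, 6];
- changing the metric along a difference of subgradients [16];
- a regularized volumetric potential with deletion of light cuts [17, 18], here with a variant of the $\ell_1$ Lewis weights [19];
- smoothed resisting oracles [20, 21], and the wall-and-chain construction of memory lower bounds [22].

What bounds the memory here is that cuts are stored in pairs. The mean of each pair is aggregated at once, and only the difference is kept.

## 2 Problem Setting

Consider the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$

where $f$ is convex and finite, with optimal value $f^*$ and solution set $X^*\ne\emptyset$. An oracle call at $y$ returns $f(y)$ and a subgradient $f'(y)$. Put $\ell_y(x)=f(y)+\langle f'(y),x-y\rangle$.

Let $s\ge0$ be an integer and $\Lambda,G\ge0$. The triple $(s,\Lambda,G)$ is *admissible* if there is a subspace $V$ of codimension at most $s$ such that

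$$f(x+u)\le \ell_x(x+u)+\tfrac{\Lambda}{2}\|u\|^2+G\|u\|\qquad\forall x\in\mathbb R^n,\ u\in V.\tag{2}$$

The smoothness assumption of [1] says that $(0,L,0)$ is admissible.

Let $P$ be the orthogonal projector onto $V$, let $g\in\partial f(y)$, and put $d=g-f'(x)$. Convexity and (2) give $\langle d,u\rangle\le\langle d,y-x\rangle+\frac\Lambda2\|u\|^2+G\|u\|$ for $u\in V$. Taking $u$ along $Pd$ and optimizing its length yields

$$\|Pd\|\le G+\sqrt{2\Lambda\langle d,y-x\rangle}.\tag{3}$$

The inputs of the method are a point $x_0$, an integer $r\ge1$ and a number $\rho_0>0$. Let $x^*$ be the solution nearest to $x_0$, and put $R=\max\{\rho_0,\|x^*-x_0\|\}$.

Let $\mathcal T$ be any set of admissible triples with $s\le r$ that contains a triple with $s=0$. The method does not know $\mathcal T$. For $\mu>0$ define

$$D(\mu)=\inf_{(s,\Lambda,G)\in\mathcal T}\Big\{s+\sqrt{\frac\Lambda\mu}+\frac{G^2}{\mu^2\rho_0^2}\Big\},\qquad S(\mu)=\sum_{j\ge0}D(4^j\mu).\tag{4}$$

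Both functions are finite and nonincreasing, and $S(\mu/4)\le16S(\mu)$.

Write $\|u\|_H=\langle u,Hu\rangle^{1/2}$. For a finite family of vectors $p=(p_i)$ put

$$\Gamma(p)=\min_{H\succ0}\Big\{\tfrac12(\operatorname{tr}H-\ln\det H-n)+\sum_i\|p_i\|_H\Big\}.\tag{5}$$

The minimum is attained by coercivity. For a minimizer $H$ define the *weights* $w_i=\|p_i\|_H$ and their sum $W(p)$. Stationarity gives

$$H^{-1}=I+\sum_{i:\,p_i\ne0}\frac{p_ip_i^T}{w_i}.\tag{6}$$

Hence $H\preceq I$, so $\Gamma$ is 1-Lipschitz in each $p_i$. Also $\Gamma(0)=0$.

## 3 The Bundle Method

The method keeps affine functions $a$, $b$ and $e_i$, $i\in B$, such that

$$a+\sum_{i\in B}|e_i|\le f,\qquad b\le f.\tag{7}$$

A *contraction* replaces $a$ by $a/4+3b/4$ and every $e_i$ by $e_i/4$.

For the current $\mu$ put $F(x)=f(x)+\frac\mu2\|x-x_0\|^2$. For an affine function $c$, let $v(c)$ be the minimum of $c(x)+\frac\mu2\|x-x_0\|^2$. It is attained at $z(c)=x_0-\nabla c/\mu$.

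**0.** If $f'(x_0)=0$, stop. Otherwise set $\rho=\rho_0$, $\mu=\|f'(x_0)\|/\rho_0$, $N=1$, $a=b=\ell_{x_0}$, $B=\emptyset$, $k=0$.

**1.** Put $\Delta=\mu\rho^2/4$, $\eta=\Delta/N$ and $m=\min\{N,1000r\}$. Find $t\in[-1,1]^B$ maximizing

$$\Phi(t)=\frac1\eta\,v\Big(a+\sum_i t_ie_i\Big)+\Gamma(p),\qquad p_i=\frac{(1-t_i^2)\nabla e_i}{\sqrt{\mu\eta}}.\tag{8}$$

For this $t$ put $\bar a=a+\sum t_ie_i$, $v=v(\bar a)$ and $z=z(\bar a)$. Let $H$ and $w_i$ correspond to $p$.

**2.** If $F(x_k)-v\le\Delta$, set $b=\bar a$ and contract. Then replace $\rho$ by $\max\{\rho,\|z-x_0\|\}$ and $\mu$ by $\mu/4$, and go to Step 7.

**3.** If $W(p)>m/500$, contract, double $N$, and go to Step 7.

**4.** If $|B|=m$, choose $j\in B$ of least weight, add $t_je_j$ to $a$, delete $j$ from $B$, and go to Step 7.

**5.** Calling the oracle at $y$ and $y^+$, compute

$$y=x_k+\frac{z-x_k}N,\qquad g=\frac{f'(y)+\mu(z-x_0)}{\sqrt{\mu\eta}},$$

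$$z^+=z-\frac23\sqrt{\frac\eta\mu}\,\frac{Hg}{\|g\|_H},\qquad y^+=x_k+\frac{z^+-x_k}N,$$

with $z^+=z$ if $g=0$. If $F\le F(x_k)-\eta/2$ at one of $y,y^+$, take that point as $x_{k+1}$ and go to Step 7.

**6.** Put

$$h=\frac{f'(y^+)-f'(y)}{2\sqrt{\mu\eta}},\qquad\alpha=\frac1{36(N+\|g\|_H+\|h\|_H)}.$$

Replace $a$ by $(1-\alpha)a+\alpha(\ell_y+\ell_{y^+})/2$ and every $e_i$ by $(1-\alpha)e_i$. Add the new function $\alpha(\ell_{y^+}-\ell_y)/2$ to the family $(e_i)$.

**7.** If $x_{k+1}$ is not yet defined, put $x_{k+1}=x_k$. Increase $k$ by one and return to Step 1.

An iteration has *type* 2, 3, 4, 5 or 6 according to the step from which it reaches Step 7. We assume $f'(x_0)\ne0$ from now on.

**Remark 1.** Every step preserves (7). In particular, Step 6 averages the old model with $\max\{\ell_y,\ell_{y^+}\}$. At all times $|B|\le m\le1000r$, and an iteration makes at most two oracle calls.

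**Remark 2.** The function $\Phi$ is continuous and concave, since both of its terms are minima of functions concave in $t$. By (6), $H$ is the identity on the orthogonal complement of the $p_i$. So (8) is specified by $O(r^2)$ inner products and function values, whatever $n$ is. We assume that it is solved exactly. The work with $n$-dimensional vectors takes $O(rn)$ operations per iteration.

We begin with the properties of $\Gamma$.

**Lemma 1.** *Let $H$ and $w_i$ correspond to $p$. Then $w_i<1$, and the following hold.*

*(a) If $0<\lambda_i\le\bar\lambda$, $\bar\lambda\ge1$, and a vector $q$ is appended to the family $(\lambda_ip_i)$, then*

$$\Gamma((\lambda_ip_i),q)\ge\Gamma(p)+\sum_iw_i\ln\lambda_i+\ln\big(1+\|q\|_H/\bar\lambda\big).$$

*(b) Deleting $p_j$ decreases $\Gamma$ by at most $-\ln(1-w_j)$.*

*(c) If $P$ is an orthogonal projector of corank at most $s$, then $W(p)\le s+\sum_i\|Pp_i\|$.*

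*Proof.* Zero vectors can be ignored. By (6), the unit vectors $u_i=H^{1/2}p_i/w_i$ satisfy

$$H+\sum_iw_iu_iu_i^T=I.\tag{9}$$

Thus $w_i<1$, $W(p)=\operatorname{tr}(I-H)$, and $\Gamma(p)=\frac12(n-\operatorname{tr}H-\ln\det H)$.

Let $\lambda_i\ge0$, write $H^{1/2}q=\|q\|_Hu$ with a unit vector $u$, and put

$$Y_0=H+\sum_i\lambda_iw_iu_iu_i^T,\qquad Y=Y_0+\|q\|_Huu^T.$$

Every positive definite matrix has the form $H'=H^{1/2}X^2H^{1/2}$ with $X\succ0$. We have $\|p_i\|_{H'}=w_i\|Xu_i\|\ge w_iu_i^TXu_i$, and similarly for $q$. Also $\frac12\operatorname{tr}H'\ge\operatorname{tr}(HX)-\frac12\operatorname{tr}H$. So the objective of (5) for the new family at $H'$ is at least

$$\Gamma(p)+\operatorname{tr}(XY)-\ln\det X-n\ \ge\ \Gamma(p)+\ln\det Y.$$

In case (b), $Y=I-w_ju_ju_j^T$, which proves the claim.

In case (a), let $\xi$ run through an orthonormal eigenbasis of $Y_0$. By (9) and concavity of the logarithm, $\ln(\xi^TY_0\xi)\ge\sum_iw_i\langle u_i,\xi\rangle^2\ln\lambda_i$. Summing over $\xi$ gives $\ln\det Y_0\ge\sum w_i\ln\lambda_i$, an inequality due to K. Ball. Since $Y_0\preceq\bar\lambda I$, we also have $\det Y\ge(1+\|q\|_H/\bar\lambda)\det Y_0$.

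For (c), note that $\operatorname{tr}((I-P)(I-H))\le s$. By (6) and $\|Hp_i\|\le w_i$,

$$\operatorname{tr}(P(I-H))=\sum_i\frac{\langle Pp_i,Hp_i\rangle}{w_i}\le\sum_i\|Pp_i\|.\qquad\square$$

The next lemma shows that $\mu$ controls the error.

**Lemma 2.** *At the start of every iteration,*

$$\rho\le4R,\qquad\|\nabla b\|\le4\mu\rho,\qquad F(x_k)-v(b)\le7\mu\rho^2.\tag{10}$$

*Consequently $f(x_k)-f^*\le113\mu R^2$ and $\|x_k-x_0\|\le15R$. Step 2 multiplies $\rho$ by at most 9.*

*Proof.* Every affine function $c\le f$ satisfies

$$v(c)+\tfrac\mu2\|x-z(c)\|^2\le F(x)\qquad\forall x.\tag{11}$$

Relations (10) hold initially, and only an iteration of type 2 could violate them. Consider such an iteration. Put $d=\|z-x_0\|$, and let $\mu',\rho'$ be the new parameters.

Since $v\ge f^*-\Delta$, inequality (11) at $x^*$ gives $\|x^*-z\|^2\le\|x^*-x_0\|^2+\rho^2/2$. Hence $d^2\le2dR+\rho^2/2$. If $d>\rho$, this implies $d\le4R$. So $\rho'\le4R$.

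Next, $\|\nabla\bar a\|=\mu d\le4\mu'\rho'$. Dividing $\mu$ by 4 does not increase $F(x_k)$, and it decreases $v(\bar a)$ by $\frac32\mu d^2$. The new gap is therefore at most $\frac14\mu\rho^2+\frac32\mu d^2\le7\mu'\rho'^2$. This proves (10).

By (10), and by (11) at $x_k$,

$$d\le\|z-x_k\|+\|x_k-z(b)\|+\|z(b)-x_0\|\le(2^{-1/2}+\sqrt{14}+4)\rho<9\rho.$$

Finally, $v(b)\le F(x^*)$ and (10) give $f(x_k)-f^*+\frac\mu2\|x_k-x_0\|^2\le112.5\,\mu R^2$. $\square$

Progress is measured by the potential

$$\Pi=\frac{F(x_k)}\eta-\max_t\Phi(t)=\frac{F(x_k)-v}{\eta}-\Gamma(p).$$

Initially $\Pi=2$, and always $\Pi\ge-\Gamma(p)$.

**Lemma 3.** *An iteration of type 2 or 3 increases $\Pi$ by at most $44N$, with $N$ taken at its start. Type 4 increases $\Pi$ by at most $1/499$. Type 5 decreases it by at least $1/2$, and type 6 by at least $1/225$.*

*Proof.* To bound the new maximum of $\Phi$ from below it suffices to exhibit multipliers. For types 2–5 we keep the old ones. Recall that $W(p)\le|B|\le N$.

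*Type 2.* The aggregate $\bar a$ is unchanged, so by (10) the first term of $\Pi$ becomes at most $28N$. It was nonnegative before. The vectors $p_i$ are multiplied by $\rho/\rho'\ge1/9$. By Lemma 1(a), $\Gamma$ falls by at most $N\ln9$.

*Type 3.* The aggregate becomes $\bar a/4+3b/4$, and $\eta$ is halved. By concavity of $v(\cdot)$ and (10), the first term becomes at most $\frac12(F(x_k)-v)/\eta+42N$. The $p_i$ are multiplied by $2^{-3/2}$, so $\Gamma$ falls by less than $2N$.

*Types 4 and 5.* In type 4 the aggregate is unchanged and $w_j\le1/500$, so Lemma 1(b) applies. Type 5 leaves $\Phi$ unchanged.

*Type 6.* Measure lengths in units of $\sqrt{\eta/\mu}$ and function values in units of $\eta$. Then $\mu=\eta=1$ and $\Delta=N$. Put $\kappa=1/36$ and

$$q=\ell_y+\tfrac12\|\cdot-x_0\|^2,\qquad q^+=\ell_{y^+}+\tfrac12\|\cdot-x_0\|^2.$$

These are convex minorants of $F$. Their gradients at $z$ are $g$ and $g+2h$. Since the test of Step 5 failed,

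$$F(x_k)-\tfrac12<q(y)\le(1-1/N)F(x_k)+q(z)/N.$$

The test of Step 2 also failed, so $q(z)>v+N/2$. In the same way $q^+(z^+)>v+N/2$. As $\|z^+-z\|\le2/3$,

$$q^+(z)=q^+(z^+)+\langle g+2h,z-z^+\rangle-\tfrac12\|z-z^+\|^2\ge v+\tfrac N2+\tfrac23(\|g\|_H-2\|h\|_H)-\tfrac29.$$

For $\bar q=(q(z)+q^+(z))/2$ we obtain

$$\alpha(\bar q-v+\|h\|_H)\ge\tfrac\alpha3(N+\|g\|_H+\|h\|_H)=\tfrac\kappa3.\tag{12}$$

Put $\omega_i=1-t_i^2$. Replacing $t_i$ by $t_i+\theta\omega_i$ with $|\theta|<1/2$ keeps it in $[-1,1]$ and multiplies $p_i$ by

$$\pi_i(\theta)=(1-\theta(1+t_i))(1+\theta(1-t_i))=1-2t_i\theta-\omega_i\theta^2.$$

By Lemma 1(a), this changes the old $\Phi$ by at least $\theta(\omega_ie_i(z)-2t_iw_i)-O(\theta^2)$. Maximality of $t$ therefore gives

$$\omega_ie_i(z)=2t_iw_i.\tag{13}$$

Now let $u=\alpha(g+h)/(1-\alpha)$ and $\theta_i=-\langle p_i,Hu\rangle/w_i$, with $\theta_i=0$ if $w_i=0$. The definition of $\alpha$ and (6) give

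$$|\theta_i|\le\|u\|_H\le\kappa,\qquad u+\sum_i\theta_ip_i=Hu,\qquad\|Hu\|^2+\sum_iw_i\theta_i^2=\|u\|_H^2.\tag{14}$$

In the new model use the multipliers $t_i+\theta_i\omega_i$, and the multiplier 0 for the added function. By (14), the regularized aggregate has gradient $(1-\alpha)Hu$ at $z$. By (13), its minimum $v'$ satisfies

$$v'-v\ge\alpha(\bar q-v)+2(1-\alpha)\sum_it_iw_i\theta_i-\tfrac12\|Hu\|^2.\tag{15}$$

The new family in (8) consists of $\alpha h$ and the vectors $(1-\alpha)\pi_i(\theta_i)p_i$. We have $\pi_i(\theta_i)\le1+2\kappa$. The inequality $\ln(1+x)\ge x-\frac23x^2$ for $|x|\le2\kappa$, applied to both factors of $\pi_i$, gives $\ln\pi_i(\theta_i)\ge-2t_i\theta_i-3\theta_i^2$. Since $\alpha\|h\|_H\le\kappa$,

$$\ln\Big(1+\frac{\alpha\|h\|_H}{1+2\kappa}\Big)\ge\frac{\alpha\|h\|_H}{1+3\kappa}\ge\alpha\|h\|_H-3\kappa^2.$$

By Lemma 1(a), the new value $\Gamma'$ satisfies

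$$\Gamma'-\Gamma(p)\ge W(p)\ln(1-\alpha)-2\sum_it_iw_i\theta_i-3\sum_iw_i\theta_i^2+\alpha\|h\|_H-3\kappa^2.\tag{16}$$

Add (15) and (16), and use (12), (14) and $\ln(1-\alpha)-2\alpha\kappa\ge-2\alpha$. The maximum of $\Phi$ rises by at least $\kappa/3-6\kappa^2-2\alpha W(p)$. The test of Step 3 failed, so $\alpha W(p)\le\kappa/500$. The rise is thus at least $1/216-1/9000>1/225$. $\square$

So far only convexity has been used. Condition (2) makes the stored differences small along every admissible subspace, and this bounds $N$ and $\Gamma$.

**Lemma 4.** *At every iteration, $N\le\max\{1,4000D(\mu)\}$ and $\Gamma(p)\le3S(\mu)+N$.*

*Proof.* Fix $(s,\Lambda,G)\in\mathcal T$ and its projector $P$. We claim that always

$$\|P\nabla e_i\|\le\frac{G+\sqrt{\Lambda\eta}}{72N},\qquad i\in B.\tag{17}$$

In Step 6 we have $\langle f'(y^+)-f'(y),y^+-y\rangle\le4\eta\|h\|_H/(3N)$. By (3), the added function $e$ satisfies

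$$\|P\nabla e\|\le\frac\alpha2\Big(G+\sqrt{\frac{8\Lambda\eta\|h\|_H}{3N}}\Big).$$

This implies (17), because $\alpha\le1/(36N)$ and $\alpha\sqrt{\|h\|_H}\le1/(72\sqrt N)$. Steps 2 and 3 divide the left side of (17) by 4 and the right side by at most $2^{3/2}$. The other operations do not increase the left side. This proves the claim.

As $\sqrt{\mu\eta}=\mu\rho/(2\sqrt N)$ and $\rho\ge\rho_0$, it follows that

$$\|Pp_i\|\le\frac1{72N}\Big(\sqrt{\frac\Lambda\mu}+\frac{2\sqrt N\,G}{\mu\rho_0}\Big).\tag{18}$$

Suppose that $N\ge2000\big(s+\sqrt{\Lambda/\mu}+G^2/(\mu\rho_0)^2\big)$. Then $\|Pp_i\|\le1/1000$, and $s\le m/1000$ because $s\le r$. Lemma 1(c) gives $W(p)\le m/500$, so $N$ is not doubled. Thus doubling requires $N\le2000D(\mu)$. Since $\mu$ never increases, the first assertion follows.

Next apply Lemma 1(c) to the family $8^{-j}p$. By (18), $|B|\le N$, and the inequality between the arithmetic and geometric means,

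$$W(8^{-j}p)\le s+\sqrt{\frac{\Lambda}{4^j\mu}}+\frac{G^2}{(4^j\mu\rho_0)^2}+\frac{4^{-j}N}{72}.$$

Hence $W(8^{-j}p)\le D(4^j\mu)+4^{-j}N/72$. By Lemma 1(a),

$$\Gamma(8^{-j}p)-\Gamma(8^{-j-1}p)\le W(8^{-j}p)\ln8.$$

Summing over $j\ge0$ proves the second assertion. $\square$

**Theorem 1.** *Let $f$, $\mathcal T$ and $R$ be as in Section 2. Then $\|x_k-x_0\|\le15R$ for all $k$, and $f(x_k)\to f^*$. Moreover, there is an absolute constant $C$ such that, for every $\varepsilon>0$,*

$$f(x_k)-f^*\le\varepsilon\qquad\text{whenever}\qquad k\ge C\Big(1+\ln\frac R{\rho_0}+S\Big(\frac\varepsilon{R^2}\Big)\Big).\tag{19}$$

*Proof.* Let $\mu$ and $N$ be the values at the start of iteration $k$, and let $J$ be the number of earlier iterations of type 2.

We first bound $J$. Inequality (3) for $x_0$ and $x^*$ shows that every triple $(0,\Lambda,G)\in\mathcal T$ satisfies

$$\|f'(x_0)\|\le G+\sqrt{2\Lambda R\|f'(x_0)\|}.$$

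If $0<\nu\le\|f'(x_0)\|/(4R)$, then $\Lambda<\nu$ and $G<\nu\rho_0$ cannot both hold, since $1/4+2^{-1/2}<1$. So $D(\nu)\ge1$ for such $\nu$. At most $2+\log_4(R/\rho_0)$ of the values taken by $\mu$ exceed this threshold. Therefore

$$J\le2+\log_4(R/\rho_0)+S(\mu).$$

Let $\Theta$ be the sum of the starting values of $N$ over the earlier iterations of types 2 and 3. By Lemma 4, type 2 contributes at most $J+4000S(\mu)$. Type 3 contributes $N-1\le4000S(\mu)$. The number of iterations of these two types is at most $\Theta$.

Let $k_4,k_5,k_6$ count the earlier iterations of the other types. Every deleted function was once added, so $k_4\le k_6$. Lemmas 3 and 4 give

$$\frac{k_4+k_5+k_6}{1000}\le\frac{k_5}2+\frac{k_6}{225}-\frac{k_4}{499}\le2+44\Theta+3S(\mu)+N.$$

Thus $k\le C_0(1+\ln(R/\rho_0)+S(\mu))$ with an absolute constant $C_0$.

If $f(x_k)-f^*>\varepsilon$, then $\mu>4^{-4}\varepsilon/R^2$ by Lemma 2. Hence $S(\mu)\le16^4S(\varepsilon/R^2)$. This proves (19), and with it convergence. The bound on $\|x_k-x_0\|$ is part of Lemma 2. $\square$

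**Corollary 1.** *Let $(0,L,G_0)$ and $(s,\Lambda,G)$ belong to $\mathcal T$, where $1\le s\le r$. Put*

$$Z=R\sqrt{\frac\Lambda\varepsilon}+\frac{G^2R^4}{\rho_0^2\varepsilon^2},$$

*and define $Z_0$ in the same way from $L$ and $G_0$. Then*

$$S(\varepsilon/R^2)\le2Z+4s\ln(1+Z_0/s).\tag{20}$$

*If $G=G_0=0$, then with an absolute constant $C_1$,*

$$f(x_k)-f^*\le C_1R^2\Big(\frac\Lambda{k^2}+Le^{-k/(C_1s)}\Big)\qquad\text{for all }k\ge C_1\Big(1+\ln\frac R{\rho_0}\Big).\tag{21}$$

*Proof.* The $j$-th term of $S$ is at most $2^{-j}Z+\min\{s,2^{-j}Z_0\}$. Moreover,

$$\sum_{j\ge0}\min\{s,2^{-j}Z_0\}\le2\int_0^{Z_0}\frac{\min\{s,u\}}u\,du\le\int_0^{Z_0}\frac{4s\,du}{s+u}.$$

This proves (20).

Now let $k\ge16C(1+\ln(R/\rho_0))$ and $0<\varepsilon<f(x_k)-f^*$. By (19) and (20), either $Z\ge k/(8C)$ or

$$Z_0\ge s\big(e^{k/(16Cs)}-1\big)\ge\tfrac12e^{k/(16Cs)}.$$

Solving for $\varepsilon$ in each case gives (21). $\square$

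**Remark 3.** For a smooth function, a small $\rho_0$ costs only the additive logarithm in (19). One may double $\gamma>0$ until

$$f(x_0-f'(x_0)/\gamma)\le f(x_0)-\|f'(x_0)\|^2/(2\gamma),$$

which is the epigraph test of [1], and then take $\rho_0=\|f'(x_0)\|/(2\gamma)$. Convexity gives $R=\|x^*-x_0\|$ for this choice. The triple $(0,L,0)$ alone now yields $O(LR^2/k^2)$ after the initial phase, under weaker assumptions than those of [1].

For $G>0$ the order of (19) is optimal when $\rho_0$ is comparable to $R$. For example, let $\rho_0=R$, and suppose that $f(x+u)-\ell_x(x+u)\le M\|u\|^{1+\nu}$ along $V$, where $0\le\nu\le1$. Then $(s,2M\tau^{\nu-1},M\tau^\nu)$ is admissible for every $\tau>0$. With $K=(MR^{1+\nu}/\varepsilon)^{2/(1+3\nu)}$ and $\tau=RK^{-3/2}$, estimate (20) holds with $Z\le3K$.

## 4 The Lower Bounds

We first show that additional memory cannot improve the order of (19).

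**Theorem 2.** *Let $\mathcal T$ be any set of triples containing one with $s=0$. Let $R,\varepsilon>0$, define $D$ and $S$ by (4) with $\rho_0=R$, and let $n\ge D(\varepsilon/R^2)$. Suppose that a deterministic method reaches accuracy $\varepsilon$ within $k$ oracle calls for every convex $f$ that admits all triples of $\mathcal T$ and has a minimizer within distance $R$ of $x_0$. Then*

$$k+1\ge S(\varepsilon/R^2)/3200.$$

*Proof.* For $i\ge1$, let $Z_i$ be the infimum of $R\sqrt{\Lambda/\varepsilon}+G^2R^2/\varepsilon^2$ over the triples with $s<i$. This sequence is finite and nonincreasing. Let $d$ be the number of indices with $Z_i\ge1536\,i$. For $i\le d$ put

$$T_i=\lfloor\log_{256}(Z_i/(6d))\rfloor\ge1,\qquad T=\sum_{i\le d}T_i.$$

*Comparison of $S$ with $T$.* Let $s_j$ count the indices $i\le d$ with $2^{-j}Z_i\ge i$. The $j$-th term of $S$ is at most $s_j+2^{-j}Z_{s_j+1}$. This quantity is

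- at most $d+2^{-j}\cdot1536(d+1)$ if $s_j=d$;
- at most $3s_j$ if $0<s_j<d$;
- equal to $2^{-j}Z_1<1$ if $s_j=0<d$.

Use $\log_2(Z_i/i)\le8(T_i+1)+\log_2(6d/i)$, $d!\ge(d/e)^d$ and $d\le T$. We obtain

$$S(\varepsilon/R^2)\le3\sum_{i\le d}\Big(1+\log_2\frac{Z_i}i\Big)+3072(d+1)+2\le3200(T+1).$$

It remains to prove $k\ge T$ when $d\ge1$. After translating and rescaling, we may take $x_0=0$, $R=\sqrt d/3$ and $\varepsilon=1/3$. The function below depends only on the first $d$ coordinates.

*The functions.* Put $\delta=1/(6d)$ and $\xi_i=4^{T_i}x[i]$. Consider centres $c_{i,T_i}=0$ and $c_{ij}=c_{i,j+1}\pm4^j$ for $0\le j<T_i$. Consider also integers $\nu_{ij}\in[0,d]$ with $\nu_{i,T_i}=0$. Define

$$\beta_{ij}(x)=4^j|\xi_i-c_{ij}|-16^j/3,\qquad\phi=\max\Big\{0,\max_{i,\ 0\le j\le T_i}(\beta_{ij}-\nu_{ij}\delta)\Big\},$$

$$f(x)=\min_u\Big\{\phi(u)+\tfrac12\|u-x\|_A^2\Big\},\qquad A=\operatorname{diag}(12d\cdot256^{T_i}).$$

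We call $\beta_{ij}-\nu_{ij}\delta$ a *piece of level $j$*.

For $j'<j$ we have $|c_{ij'}-c_{ij}|\le4^j/3$. Hence $f$ attains its minimum 0 at the point with $\xi_i=c_{i0}$, whose norm is at most $R$. The same bound gives

$$\beta_{ij'}\le\beta_{ij}/4+16^j/6\qquad(j'<j).\tag{22}$$

Take a triple of $\mathcal T$ with $s<d$, and put $i=s+1$. Since $Z_i\ge6d\cdot256^{T_i}$, either $\Lambda\ge A_{ii}$ or $G\ge2\cdot16^{T_i}$. Along the subspace where the first $s$ coordinates vanish, $f$ has curvature at most $A_{ii}$ and Lipschitz constant at most $16^{T_i}$. So the triple is admissible. Triples with $s\ge d$ are trivially admissible.

*The oracle.* The pieces with $j=T_i$ are revealed from the start. The other $T$ pieces are revealed one per query, from the highest level downwards.

Let $x$ be the $\nu$-th query at level $j$. Among the indices whose piece of level $j$ is still hidden, choose $i$ maximizing $|\xi_i-c_{i,j+1}|$. Put $\nu_{ij}=\nu$, and choose the sign so that $|\xi_i-c_{ij}|=|\xi_i-c_{i,j+1}|+4^j$. Let $\psi$ be the maximum of 0 and all pieces now revealed. Answer the query as if $\phi$ were $\psi$.

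To check consistency, let $\beta$ be the largest value $\beta_{i'j'}(x)$ over revealed pieces. Then $\beta\ge\frac2316^j$ and $\psi(x)\ge\beta-d\delta$. By the choice of $i$, each later piece of level $j$ is at most $\psi(x)-\delta$ at $x$.

For a later piece $(i',j')$ with $j'<j$, put $l=\min\{j,T_{i'}\}>j'$. Then $\beta_{i'l}(x)\le\beta$, and (22) gives

$$\beta_{i'j'}(x)\le\beta/4+16^j/6\le\beta/2\le\beta-1/3\le\psi(x)-\delta.$$

Every piece is $(12d)^{-1/2}$-Lipschitz in $\|\cdot\|_A$. So the minimizer $u$ of $\psi+\frac12\|\cdot-x\|_A^2$ satisfies $\|u-x\|_A\le(12d)^{-1/2}$, and each piece changes by at most $\delta/2$ between $x$ and $u$. Thus $\phi(u)=\psi(u)$. As $\phi\ge\psi$, the point $u$ is also the minimizer for $\phi$. The reported value and the gradient $A(x-u)$ are therefore those of the final $f$. Moreover,

$$f(x)\ge\psi(u)\ge\tfrac23-d\delta-\tfrac\delta2>\tfrac13=\varepsilon.$$

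Treating the output as one more query, we see that $k+1\le T$ is impossible. $\square$

We now turn to memory. A *span method with memory $m$* generates subspaces $E_0=\{0\},E_1,\dots$ of dimension at most $m$ and queries $y_k\in x_0+E_k$, where

$$E_{k+1}\subset E_k+\operatorname{span}\{f'(y_k)\}.$$

Its output after $k$ calls lies in $x_0+E_k$. All choices are otherwise unrestricted and may even use full knowledge of $f$. The method of [1] and the usual conjugate and fast gradient methods are of this kind. So is the method of Section 3, with memory at most $1000r+4$.

**Theorem 3.** *Let $s\ge2$ and $q\ge s^4$ be integers. There are a polyhedral convex function on $\mathbb R^{q+s}$ and a subgradient oracle for it with the following properties, where $x_0=0$.*

*(a) For $r=s$, $\rho_0=\sqrt q$ and $\varepsilon=1/4$, Theorem 1 gives a bound of $O(q)$ calls.*

*(b) Every span method with memory $1\le m\le s$ needs at least $sq/(8m)$ calls to reach accuracy $1/4$.*

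*Hence a span method that satisfies (19) with an absolute constant must have memory of order at least $r$.*

*Proof.* For $1\le j\le q+s$ put $u_j=(1,j,\dots,j^{s-1})$, and let $K=s!\,(q+s)^{s^2}$. Then $\|u_j\|_1\le K$. A matrix formed by $s$ distinct vectors $u_j$ has a nonzero integer determinant. By Cramer's rule, its inverse and its inverse transpose have $\ell_\infty$ operator norms at most $K$.

Write $x=(\xi,\zeta)\in\mathbb R^q\times\mathbb R^s$. Define $v_j$ by $\langle v_j,x\rangle=\xi_j+\langle u_j,\zeta\rangle$ for $j\le q$, and by $\langle v_j,x\rangle=\langle u_j,\zeta\rangle$ for $j>q$. Put $\delta=1/(2q)$, $\kappa=(9q)^{-s-1}$, $M=2K^2/\kappa$, and

$$f(x)=\max\Big\{0,\ \max_{j\le q}\big(|1-\langle v_j,x\rangle|-j\delta\big),\ M\max_{j>q}|\langle v_j,x\rangle|\Big\}.$$

The oracle returns the gradient of one active affine piece, which is a multiple of some $v_j$.

(a) The function vanishes at $\xi=(1,\dots,1)$, $\zeta=0$, so $R=\sqrt q$. The triples $(s,0,2)$ and $(0,0,2MK)$ are admissible. By (20), $S=O(q+s^3\ln q)=O(q)$.

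(b) Note that $f(x)\ge M\|\zeta\|_\infty/K$. If $\xi_q=0$, then either $f(x)\ge1$ or $|\langle u_q,\zeta\rangle|\le\kappa$. In both cases $f(x)>1/4$. So the method must receive $v_q$.

Let $j$ be the largest index not exceeding $q$ received so far, with $j=0$ if there is none. Any query then has $\xi_l=0$ for $l>j$. Suppose that its answer is $\pm v_i$ with $j<i\le q$. Then $M\|\zeta\|_\infty/K\le1+K\|\zeta\|_\infty$, and so

$$\|\zeta\|_\infty\le\kappa/K,\qquad|\langle u_l,\zeta\rangle|\le\kappa\le\delta/4\quad\forall l.\tag{23}$$

Comparing the active piece with piece $j+1$ gives $i=j+1$. Comparing it with the earlier pieces gives

$$\delta/2\le\xi_l\le2\qquad(l\le j).\tag{24}$$

Thus $v_1,\dots,v_q$ first appear in this order. Denote by $y^{(j)}$ the query at which $v_{j+1}$ first appears.

Let $1\le j\le q-1-m$. Suppose that at most $s$ calls are made from $y^{(j)}$ to $y^{(j+m)}$ inclusive. These $m+1$ points lie in $E+Y$, where $E$ is the subspace stored at the first of these calls and $Y$ is spanned by $s$ of the vectors $v_l$. Since $\dim E\le m$, some combination

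$$y=\sum_{i=0}^m\lambda_iy^{(j+i)},\qquad\sum_i|\lambda_i|=1,$$

belongs to $Y$. By (23), its $\zeta$-part has $\ell_\infty$ norm at most $\kappa/K$. So its coefficients in the vectors $v_l$, and hence its coordinates $\xi_l$, are at most $\kappa$ in absolute value.

Reading coordinate $j+i$ and using (24), we get

$$\tfrac\delta2|\lambda_i|\le\kappa+2\sum_{l>i}|\lambda_l|.$$

The numbers $\sigma_i=\kappa+\sum_{l\ge i}|\lambda_l|$ therefore satisfy $\sigma_i\le9q\,\sigma_{i+1}$ and $\sigma_{m+1}=\kappa$. This gives $1<\sigma_0\le(9q)^{m+1}\kappa\le1$, a contradiction.

So every group of $m+1$ consecutive points $y^{(j)}$ takes more than $s$ calls. There are $\lfloor(q-1)/(m+1)\rfloor\ge q/(8m)$ disjoint groups. $\square$

**Remark 4.** Theorem 2 concerns deterministic methods, and its hard functions are smooth. Theorem 3 concerns span methods and uses a nonsmooth function. We do not claim a memory lower bound for the smooth subclass alone, or for methods that manipulate individual coordinates.
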